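# MODEL-FREE PREDICTOR FEEDBACK FOR GLOBALLY LIPSCHITZ SYSTEMS UNDER A KALMAN-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A numerical predictor needs values of the vector field. This paper asks whether the delayed, sampled plant can supply these values itself. We show that it can for globally Lipschitz systems that satisfy a nonlinear version of the Kalman rank condition. One deterministic controller, which knows only the dimensions and receives exact samples of the state, globally exponentially stabilizes all such systems, for every constant input delay and every sampling schedule with bounded gaps. If a bound for the constants of the plant, the delay and the gaps is known, we obtain input-to-state stability with respect to disturbances and measurement errors. For scalar plants with additive input, known delay and periodic exact samples, a known growth bound of order $o(|x|\log|x|)$ can replace the global Lipschitz condition. A counterexample shows that stabilizability cannot replace the rank condition. The controllers use large probing inputs, and their overshoot is very large.

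## 1. Introduction

Predictor feedback compensates an input delay by computing the future state. Karafyllis and Krstic [1] showed that the explicit Euler scheme is accurate enough for this purpose. Their hybrid controller uses sampled measurements and an input that varies between samples. It globally stabilizes every continuously differentiable, forward complete system whose delay-free version is globally asymptotically and locally exponentially stabilized by a $C^1$ feedback.

That controller needs the vector field $f$. So do the approximate and sequential predictors for globally Lipschitz systems in [2,3]. The neural predictors in [4] are trained on solutions of a model and give semiglobal practical stability. Unknown delays have been treated for known nonlinear plants [5] and, together with unknown parameters, for linear plants [6].

The Euler scheme, however, uses $f$ only through increments $hf(p,q)$. The plant produces such an increment whenever it spends time $h$ near the state $p$ with input $q$. This suggests the question studied here: *can the plant perform the evaluations that its own predictor needs?*

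There is an evident obstruction. An unstable plant runs away during the experiments, and it may leave each region before that region has been learned. Such races underlie the impossibility theorems of Xie and Guo [7] and Xue and Guo [8]. In [8], the plant is $\dot x=g(x)+u$ with $|g(x)|\le L|x|+c$, and the input is held constant over a sampling period $r$. No feedback stabilizes this class when $Lr$ exceeds an absolute constant (about $7.53$, later lowered in [9]).

We show that a suitable input between the samples removes the obstruction. Consider

$$\dot x(t)=f(x(t),u(t-\tau))+d(t),\qquad x(t)\in\mathbb R^n,\ u(t)\in\mathbb R^m, \tag{1.1}$$

with $x(0)=x_0$ and a bounded measurable initial input $u_0$ on $[-\tau,0)$. Measurements $y_i$ arrive at the times $T_i$ of a partition of $\mathbb R_+$. The disturbance $d$ is measurable, and

$$|d(t)|\le\Delta,\qquad |y_i-x(T_i)|\le\Delta .$$

A *controller* is a deterministic rule that produces a measurable, locally bounded input, with $u(t)$ determined by $t$ and the pairs $(T_i,y_i)$ for which $T_i\le t$.

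For an integer $L\ge1$, let $\mathcal F_L$ be the class of mappings $f$ with the following properties.

**(H1)** *$f(0,0)=0$ and $|f(p,q)-f(p',q')|\le L(|p-p'|+|q-q'|)$ everywhere.*

**(H2)** *There are non-empty sets $E_0=\{0\},E_1,\dots,E_L=\mathbb R^n$, closed under multiplication by real numbers, such that for $j\ge1$ every $e\in E_j$ can be written as*

$$e=f(p,q)\quad\text{with}\quad p\in E_{j-1},\quad |p|,|q|\le L|e|.$$

**Theorem 1.1:** *Call a plant $L$-admissible if $f\in\mathcal F_L$, $0\le\tau\le L$ and $\sup_i(T_{i+1}-T_i)\le L$.*

*(a) For every $n,m,L$ there exist a controller and constants $M,\omega>0$ such that every closed-loop solution of every $L$-admissible plant satisfies*

$$|x(t)|+\sup_{t-\tau\le s\le t}|u(s)|\le Me^{-\omega t}\big(|x_0|+\|u_0\|\big)+M\Delta,\qquad t\ge0. \tag{1.2}$$

*(b) Let $\Delta=0$. There exists one controller, depending only on $n$ and $m$, such that for every $L$ all $L$-admissible plants satisfy (1.2), with $M,\omega>0$ depending only on $n,m,L$.*

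The controllers know neither $f$, nor $\tau$, nor the sets $E_j$, nor the future sampling times. The following systems belong to $\mathcal F_L$ for large $L$.

* Controllable linear systems. Take $E_j=\operatorname{Im}[B,AB,\dots,A^{j-1}B]$.
* Systems $f(x,u)=g(x)+u$ that satisfy (H1). Take $E_1=\mathbb R^n$.
* Pure-feedback systems $\dot x_i=f_i(x_1,\dots,x_{i+1})$, $x_{n+1}=u$, of any order, that satisfy (H1) and for which each map $s\mapsto f_i(0,\dots,0,s)$ is onto $\mathbb R$ with $|f_i(0,\dots,0,s)|\ge c|s|$, $c>0$. Take $E_j=\{x_1=\dots=x_{n-j}=0\}$ and solve $f_i=e_i$ successively for $x_{i+1}$. This is possible because $f_i(x_1,\dots,x_i,\cdot)$ differs from $f_i(0,\dots,0,\cdot)$ by at most a constant times $|(x_1,\dots,x_i)|$.

These systems may also be given in unknown linear coordinates. We know of no earlier result that globally stabilizes such a nonparametric class under arbitrary delay and sampling.

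For scalar plants a second construction needs no Lipschitz constant and allows superlinear growth.

**Theorem 1.2:** *Let $\tau\ge0$, $r>0$ and $c\ge0$. Let $\ell:\mathbb R_+\to[1,\infty)$ be non-decreasing with $\ell(s)/\log s\to0$ as $s\to\infty$. Consider the plants*

$$\dot x(t)=g(x(t))+u(t-\tau),\qquad |g(x)|\le\ell(|x|)(|x|+c), \tag{1.3}$$

*with $g:\mathbb R\to\mathbb R$ locally Lipschitz and exact measurements at $T_i=ir$. There is a controller, depending only on $\ell,c,\tau,r$, under which $x$ and $u$ are bounded, with an ultimate bound independent of $g$ and of the initial data. If $c=0$, then*

$$|x(t)|+\sup_{t-\tau\le s\le t}|u(s)|\le e^{-\omega t}\,\Psi\big(|x_0|+\|u_0\|\big),\qquad t\ge0. \tag{1.4}$$

*Here $\omega>0$ and the non-decreasing function $\Psi$ are independent of $g$, and $\Psi(s)=O(s)$ as $s\to0$.*

Constant $\ell$ and $\tau=0$ give the class of [8]. The limit found there therefore disappears when the zero-order hold is abandoned. For $\tau>0$ the growth condition is nearly optimal: if $g(x)=x\log^{1+\varepsilon}(e+|x|)$, large solutions escape before the first control arrives.

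The model cannot be removed under the hypotheses of [1] alone, even if (H1) is added.

**Theorem 1.3:** *Let $n=4$, $m=2$, $r>0$, $T_i=ir$ and $\Delta=0$. There exist $L$, a linear map $k$ and a family of smooth mappings $f$ with the following properties. Every member satisfies (H1) and $x\cdot f(x,k(x))=-|x|^2$. For every $\tau\ge0$ and every controller, some member has an unbounded closed-loop solution.*

The main device is a brief excursion. The state is sent to a distant point, kept there for a very short time, and brought back. The net effect is an arbitrarily small Euler increment based at the distant point. A large region can thus be learned while the state between experiments remains tiny.

Several other ingredients have a history. Shaping the input between samples is the generalized hold of [10]. Probes of rapidly increasing size are used for linear systems in [11]. Generating new directions by large, fast controls is the saturation technique of [12]. Searching through a list of controllers goes back to [13,14], adjusting a scale parameter to [15], and smoothing a nonlinearity by dither to [16].

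Section 2 shows how the plant evaluates $f$. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3. Section 6 contains concluding remarks, and the Appendix contains the proofs of the auxiliary results.

*Notation.*

* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the supremum norm. $B_R$ is the closed ball of radius $R$ about $0$ in $\mathbb R^n$ or $\mathbb R^m$.
* A partition is an increasing sequence with $T_0=0$ and $T_i\to\infty$.
* A set $Y$ is $\theta$-dense for $S$ if every point of $S$ is within $\theta$ of a point of $Y$.
* A time $T$ is *clear* if $u=0$ on $[T-\tau,T)$.

## 2. Evaluation of the Vector Field by the Plant

Fix $L$ and put $\Gamma=\exp(6L^2)$. In this section the plant is $L$-admissible. All constants are uniform over such plants.

A *word* is a piecewise constant function $v:[0,3L)\to\mathbb R^m$, extended by zero. A *round* starts at a sampling time $T$ and applies $u(T+t)=v(t)$. Its *reading* is the measurement at the first sampling time $T'\ge T+2L$. It ends at the first sampling time $T''\ge T+4L$. Hence

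$$T'-T-\tau\in[L,3L],\qquad T''-T\in[4L,5L],$$

and $T''$ is clear.

A *procedure* runs consecutive rounds and chooses each word from the data collected so far. The number of rounds and the amplitudes of the words must be bounded by constants that do not depend on the data. If an instruction cannot be carried out, the procedure stops at the end of the current round. This will happen only when the hypotheses of the relevant statement fail. A run is *$a$-small* if it starts at a clear time $T$ with $|x(T)|\le a$, and $\Delta\le a$.

We measure the distance between two models by

$$D\big((f,\tau),(g,\sigma)\big)=\sup_{B_1\times B_1}|f-g|+|\tau-\sigma| .$$

**Theorem 2.1:** *For every $\varepsilon,b>0$ there exist $a>0$ and a procedure such that every $a$-small run ends with $|x|\le b$ and returns a pair $(\tilde f,\tilde\tau)$ with $D((f,\tau),(\tilde f,\tilde\tau))\le\varepsilon$.*

A *path to $e$* is a pair $(\xi,v)$ on an interval $[0,t_*]$, where $v$ is piecewise constant, $\xi$ is continuous and piecewise affine, $\xi(0)=0$ and $\xi(t_*)=e$. Its *cost* is

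$$t_*+\int_0^{t_*}|\dot\xi-f(\xi,v)|\,dt .$$

The empty path to $0$ has cost zero. By (H1), if a path has cost at most $\theta$ and $\xi$ is translated by a vector $p$, then the same expression for the translate is at most

$$\theta(1+L|p|). \tag{2.1}$$

Suppose that paths to $p$ and $-p$ are available, and let $q\in\mathbb R^m$. Let $\lambda>0$, let $1/h$ be a positive integer, and put $N=3L/h$. The *probe at $(p,q)$* is the round whose word $v$, with a reference curve $\xi$, is built as follows. On each slot $[lh,(l+1)h)$, $l=0,\dots,N-1$:

1. follow the path to $p$;
2. dwell with $\xi=p$ and $v=q$ for the time $2^l\lambda$;
3. follow the path to $-p$, translated by $p$;
4. rest with $\xi=0$ and $v=0$.

Let $w(t)$ be the total dwell time in $[0,t]$. The dwell times double so that the latest increments dominate, whenever the reading happens to arrive.

Two lemmas are needed. Both are proved in the Appendix.

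**Lemma 2.2:** *Let $R,\varepsilon,b>0$, let $J\ge1$ be an integer, and suppose that $12\Gamma L^2Rh\le\varepsilon$. There exist $\lambda_1,\dots,\lambda_J,a>0$ with the following property. Consider an $a$-small run of at most $J$ probes, the $j$-th of which uses $\lambda_j$. Suppose that all probes have $|p|,|q|\le R$ and use paths of cost at most $a$. Then steps 1–3 fit in their slots, the run ends with $|x|\le b$, and each reading $y$ satisfies*

$$\Big|\frac{y-\xi(t)}{w(t)}-f(p,q)\Big|\le\varepsilon,\qquad t=T'-T-\tau. \tag{2.2}$$

**Lemma 2.3:** *For every $\varepsilon,b>0$ there exist $a>0$ and a procedure such that every $a$-small run ends with $|x|\le b$ and returns $\tilde\tau\in[0,L]$ with $|\tilde\tau-\tau|\le\varepsilon$.*

**Proof of Theorem 2.1:** We prove two statements by induction on $j=0,\dots,L$.

$(P_j)$ *For all $R,\theta,b>0$ there exist $a>0$, a finite list of paths, and a procedure that takes a number $\tilde\tau\in[0,L]$. The procedure returns a finite set $Y\subset B_R$ and, for each $p\in Y$, paths to $p$ and $-p$ from the list. If the run is $a$-small and $|\tilde\tau-\tau|\le a$, then $Y$ is $\theta$-dense for $E_j\cap B_R$, the returned paths have cost at most $\theta$, and the run ends with $|x|\le b$.*

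$(Q_j)$ *The same holds, and the procedure also returns a table of values $\tilde f(p,q)$, $(p,q)\in Y\times U$. Here $U\subset B_R$ is a fixed finite set that is $\theta$-dense for $B_R\subset\mathbb R^m$. Under the same hypotheses, $|\tilde f(p,q)-f(p,q)|\le\theta$.*

Statement $(P_0)$ holds with $Y=\{0\}$, the empty path, no rounds and $a=b$.

*$(P_j)$ implies $(Q_j)$.* Fix $U$. Let $J$ bound the cardinality of $Y\times U$ over all $\theta/2$-separated sets $Y\subset B_R$. Apply Lemma 2.2 with $R,\theta/2,b,J$ and a suitable $h$. Call the resulting constant $a_1$, and decrease it so that $a_1\le\theta/2$.

Run the procedure of $(P_j)$ with parameters $(R,a_1,a_1)$. Replace its output by a maximal $\theta/2$-separated subset $Y$. This subset is $\theta$-dense for $E_j\cap B_R$. Probe every $(p,q)\in Y\times U$ and set

$$\tilde f(p,q)=\frac{y-\xi(\tilde t)}{w(\tilde t)},\qquad \tilde t=T'-T-\tilde\tau\in[L,3L].$$

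For $\tilde\tau=\tau$, the error is at most $\theta/2$ by (2.2). Only finitely many pairs $(\xi,w)$ can occur. They are Lipschitz, $w$ is positive on $[L,3L]$, and $y$ is bounded by (2.2). Hence the error is at most $\theta$ once $|\tilde\tau-\tau|$ is below a positive constant. Let $a$ be the minimum of this constant, $a_1$, and the constant given by $(P_j)$. Notice that $a_1$ was chosen before the list of paths, so the choices are not circular.

*$(Q_j)$ implies $(P_{j+1})$.* Put $\alpha=\theta/8$ and fix a finite set $Z\subset B_R$ that is $\alpha$-dense for $B_R$. Choose $\eta\in(0,1]$, $R'$ and $\theta'>0$, in this order, so that

$$\eta(1+LR)\le\frac\theta4,\quad R'=\frac{LR}\eta,\quad (2L+1)\theta'\le\alpha,\quad \theta'\big(3+L(R+R')\big)\le\frac\theta2 .$$

Run the procedure of $(Q_j)$ with parameters $(R',\theta',b)$. Let $Y$ consist of those $e\in Z$ for which, for each of the two signs, some tabulated pair satisfies

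$$|\pm e-\eta\tilde f(p,q)|\le2\alpha. \tag{2.3}$$

The path to $e$ has three parts: the path to $p$; the segment from $p$ to $p+e$, traversed in time $\eta$ with input $q$; and the path to $-p$, translated by $p+e$. The middle part contributes at most $\eta+|e-\eta f(p,q)|+\eta LR$ to the cost. By (2.1) and (2.3), the total cost is at most

$$\theta'+\big[\eta(1+LR)+2\alpha+\theta'\big]+\theta'\big(1+L(R+R')\big)\le\theta .$$

The path to $-e$ is built in the same way. All these paths belong to a finite list that is fixed in advance.

To check density, let $e^*\in E_{j+1}\cap B_R$ and take $e\in Z$ with $|e-e^*|\le\alpha$. By (H2), for each sign $\pm e^*/\eta=f(p^*,q^*)$ with $p^*\in E_j\cap B_{R'}$ and $|q^*|\le R'$. Some tabulated pair has $|p-p^*|,|q-q^*|\le\theta'$. For this pair the left side of (2.3) is at most $\alpha+\eta(2L+1)\theta'\le2\alpha$. Thus $e\in Y$, and the induction is complete.

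Finally, take $(Q_L)$ with $R=1$ and $(2L+1)\theta\le\varepsilon/2$, and call its constant $a_2$. Precede it by the procedure of Lemma 2.3, with accuracy $\min(a_2,\varepsilon/2)$ and final bound $a_2$. Let $a$ be the smaller of $a_2$ and the constant of that lemma. Extend the table to $B_1\times B_1$ by using nearest points of $Y$ and $U$. The extension differs from $f$ by at most $(2L+1)\theta$. ◁

Applying $(P_L)$ to an undisturbed plant $g$ that starts at rest, with $\tilde\tau=\tau$, gives the following.

**Corollary 2.4:** *For all $R,\theta>0$ there is a finite list of paths with the following property. For every $g\in\mathcal F_L$ and $e\in B_R$, some path in the list ends within $\theta$ of $e$ and has cost at most $\theta$ with respect to $g$.*

## 3. Proof of Theorem 1.1

Theorem 2.1 alone does not give stability. Its initial radius $a$ may be far smaller than its accuracy $\varepsilon$, so a predictor based on $\tilde f$ need not bring the state back to its initial size. We use $\tilde f$ only to discard dangerous models. The remaining models can then be tried one after another while the state stays confined.

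*First Step: Construction of the feedback*

The following claim, proved in the Appendix, describes the predictor feedback associated with a model.

**Claim 1:** *There exist $\rho\in(0,1]$ and $C_1\ge1$ with the following property. To each $(g,\sigma)\in\mathcal F_L\times[0,L]$ and $z\in B_\rho$ one can assign a word of amplitude at most $1$. If this word is applied to an $L$-admissible plant in a round that starts at a clear time with measurement $z$, then the measurement $z^+$ at the end of the round satisfies*

$$|z^+|\le\tfrac12|z|+C_1\big(D((f,\tau),(g,\sigma))+\Delta\big). \tag{3.1}$$

Put $\varepsilon=\rho/(8C_1)$, and let $a$ be given by Theorem 2.1 for this $\varepsilon$ and $b=\rho/2$. Define

$$\delta=\min(a/2,\varepsilon),\qquad\kappa=1/(16C_1),$$

and choose an integer $K$ with $2^{-K}\rho\le\delta/4$. By the Arzelà–Ascoli theorem, $\mathcal F_L\times[0,L]$ has a finite subset $\mathcal N$ that is $\kappa\delta$-dense with respect to $D$. Consider the following procedure.

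1. Run the procedure of Theorem 2.1.
2. Retain the models in $\mathcal N$ that are within $2\varepsilon$ of $(\tilde f,\tilde\tau)$.
3. Use each retained model in turn for $K$ rounds, as in Claim 1. Stop as soon as a round ends with a measurement of norm at most $\delta/2$.

Suppose that the start is clear, $|x(T)|\le2\delta$ and $\Delta\le\kappa\delta$. The run is then $a$-small, and the first measurement used in item 3 has norm at most $\rho/2+\Delta\le\rho$. Every retained model is within $3\varepsilon$ of $(f,\tau)$. By (3.1), $|z|\le\rho$ implies

$$|z^+|\le\rho/2+4C_1\varepsilon=\rho,$$

so item 3 can always be carried out.

Some model in $\mathcal N$ is within $\kappa\delta\le\varepsilon$ of $(f,\tau)$, and it is retained. If the procedure has not stopped earlier, the measurement after the $K$ rounds of this model has norm at most

$$2^{-K}\rho+4C_1\kappa\delta\le\delta/2 .$$

The class $\mathcal F_L$ is invariant under the scalings $f\mapsto f(\mu\,\cdot,\mu\,\cdot)/\mu$, $\mu>0$. For $s>0$, let $H_L(s)$ be the procedure above with measurements multiplied by $\delta/s$ and words multiplied by $s/\delta$. Let $H_L(0)$ be one round with the zero word. We have proved:

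**Claim 2:** *For any data, $H_L(s)$ runs between $1$ and $K_L$ rounds and has $|u|\le M_Ls$, where $K_L,M_L$ depend only on $n,m,L$. If the plant is $L$-admissible, the start is clear, $|x(T)|\le2s$ and $\Delta\le\kappa s$, then the final measurement has norm at most $s/2$.*

The controller works in cycles $[t_k,t_{k+1})$, with $t_0=0$. Let $z_k$ be the measurement at $t_k$. Cycle $k$ runs $H_{L_k}(s_k)$, where

$$s_0=|z_0|,\qquad s_{k+1}=\max\big(s_k/2,\ |z_{k+1}|\big).$$

We say that cycle $k$ *fails* if $|z_{k+1}|>s_k/2$. For part (a), put $L_k=L$ for all $k$. For part (b), put $L_0=1$ and increase $L_k$ by one after each failure.

*Second Step: Stability estimates*

Let the plant be $L$-admissible. Below, $C$ denotes constants that depend only on $n,m,L$.

In part (b), suppose that $L_k=L+1$. The previous cycle had index at least $L$, so it ended with at least $L$ time units of zero input, and $t_k$ is clear. Moreover, $|x(t_k)|\le s_k$ and $\mathcal F_L\subset\mathcal F_{L+1}$. By Claim 2, cycle $k$ does not fail. Hence $L_k\le L+1$ for all $k$, and there are at most $L$ failures.

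In both parts, therefore, $4\le t_{k+1}-t_k\le C$. Put $S_k=s_k+2^{-k}\|u_0\|$, so that $S_{k+1}\ge S_k/2$. The input on $[t_k-\tau,t_{k+1})$ comes from cycles with numbers between $k-L$ and $k$, or, only if $k\le L$, from $u_0$. It is thus bounded by $CS_k$. Since $|x(t_k)|\le s_k+\Delta$, Gronwall's lemma gives

$$|x(t)|+\sup_{t-\tau\le s\le t}|u(s)|\le C(S_k+\Delta)\ \text{ on }[t_k,t_{k+1}),\qquad S_{k+1}\le C(S_k+\Delta). \tag{3.2}$$

In part (b), $S_{k+1}=S_k/2$ except at the failures. Hence $S_k\le C2^{-k}S_0$.

In part (a), $t_k$ is clear for $k\ge1$. For such $k$, if $\Delta\le\kappa s_k$, then $s_{k+1}=s_k/2$ by Claim 2. Otherwise Gronwall's lemma gives $s_{k+1}\le C(s_k+\Delta)\le C\Delta$. Together with (3.2) for $k=0$, this yields $S_k\le C2^{-k}S_0+C\Delta$.

Since $S_0\le|x_0|+\|u_0\|+\Delta$ and $t_{k+1}\le C(k+1)$, estimate (1.2) follows from (3.2) in both cases. ◁

## 4. Scalar Systems

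For (1.3) a table of point values is of no use, because no modulus of continuity is known. Instead, we make the plant perform Euler steps for a smoothed vector field. The smoothed field is almost affine, and two evaluations determine it well enough.

Let $G$ be locally Lipschitz with $|G|\le\Lambda$ on $[-3,3]$, where $\Lambda\ge1$. Define

$$\bar G(X)=\int_{-1}^1G(X+s)(1-|s|)\,ds .$$

Then $\bar G'(X)=\int_0^1\big(G(X+s)-G(X-s)\big)ds$ and $\bar G''(X)=G(X+1)-2G(X)+G(X-1)$. Thus

$$|\bar G|\le\Lambda,\quad|\bar G'|\le2\Lambda,\quad|\bar G''|\le4\Lambda\qquad\text{on }[-1,1]. \tag{4.1}$$

The next lemma is proved in the Appendix.

**Lemma 4.1:** *For $0<h\le1/(4\Lambda)$ there is a piecewise constant function $\pi_h$ on $[0,h)$, independent of $G$, with the following property. If $|X(0)|\le1$ and $v$ is a constant with $|v|\le2\Lambda$, then the solution of $\dot X=G(X)+\pi_h+v$ stays in $[-3,3]$ on $[0,h]$ and*

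$$\big|X(h)-X(0)-h\big(\bar G(X(0))+v\big)\big|\le15\Lambda^2h^2. \tag{4.2}$$

**Proof of Theorem 1.2:** Fix a multiple $P$ of $r$ with $P\ge\max(2,2\tau)$. Let $s>0$ with $s\ge c$, and put $S=\lceil s\rceil$. We construct a cycle that starts at a clear sampling time with $|x|\le s$ and ends at a clear sampling time with $|x|\le s/2$.

Take the start as time $0$. We describe the input *received by the plant*. It is zero unless stated otherwise. From time $jP+P/2$ on, it may depend on the measurement at $jP$, because $\tau\le P/2$.

*Scaling.* Put

$$F=50P\Lambda^2e^{6P\Lambda},\qquad\rho=F^{-4},\qquad\delta=\rho^{15}.$$

Since $\log(1/\delta)=O(\Lambda)$ and $\ell=o(\log)$, we can choose $\Lambda=\Lambda(S)\ge1$ so that $\ell(3S/\delta)\le\Lambda/4$. Multiply the state and the input by $\delta/s$. The new state satisfies $|X(0)|\le\delta$, and the new drift satisfies

$$|G(X)|\le\tfrac\Lambda4(|X|+\delta)\le\Lambda\quad\text{on }[-3,3].$$

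In this interval, zero input for a time at most $P$ multiplies $|X|+\delta$ by at most $F$.

*Two evaluations.* Let $p\in\{0,\rho\}$ and suppose that $|X|\le h^2$. Apply the input $p/h^2$ for the time $h^2$, then $\pi_h$, then $-p/h^2$ for the time $h^2$. The drift contributes at most $\Lambda h^2$ during each of the two pulses. By (4.1) and (4.2), the final state satisfies

$$|X-h\bar G(p)|\le h^2+2\Lambda h^2+15\Lambda^2h^2+4\Lambda^2h^3\le Fh^2. \tag{4.3}$$

Do this with $(p,h)=(0,\rho^7)$, ending at time $P$, and with $(p,h)=(\rho,\rho^3)$, ending at time $2P$. By (4.3), each experiment ends with $|X|\le2\Lambda h$. The requirement $|X|\le h^2$ holds at both starts, because $2F\delta\le\rho^{14}$ and $F(2\Lambda\rho^7+\delta)\le\rho^6$. Also, $|X(3P)|\le F(2\Lambda\rho^3+\delta)\le\rho$.

Write $\alpha=\bar G(0)$ and $\beta=\bar G'(0)$. The two measurements give $\bar G(0)$ and $\bar G(\rho)$ with errors at most $\rho^2$. Let $\tilde\alpha$ be the first estimate. Let $\hat\beta$ be the difference quotient of the two estimates, projected onto $[-2\Lambda,2\Lambda]$. Then

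$$|\tilde\alpha-\alpha|\le\rho^2,\qquad|\hat\beta-\beta|\le4\Lambda\rho .$$

*One period of feedback.* Put $\varepsilon=\delta/(32F)$. Choose $h=P/(2N)$, with $N$ an integer, so that $15\Lambda^2h\le\varepsilon$. Let $\hat\alpha$ satisfy $|\hat\alpha-\tilde\alpha|\le\rho^2$, and put

$$\zeta=|\hat\alpha-\alpha|+\varepsilon\le3\rho^2\le\rho/(4F).$$

Suppose that $z=X(jP)$ satisfies $|z|\le\rho$. On $[jP,(j+1)P)$ apply $2N$ blocks $\pi_h+v_l$, with $v_l=-\hat\alpha$ in the first $N$ blocks and $v_l=-\hat\alpha-\gamma z$ in the others. Here

$$\gamma=\frac{\mu^{2N}}{h\sum_{l=0}^{N-1}\mu^l},\qquad\mu=1+h\hat\beta\in[e^{-4\Lambda h},e^{2\Lambda h}].$$

Thus $0<\gamma\le e^{4P\Lambda}$ and $|v_l|\le2\Lambda$. As long as $|X_l|\le1$, the states $X_l=X(jP+lh)$ obey

$$X_{l+1}=\mu X_l+h(\hat\alpha+v_l)+he_l,\qquad|e_l|\le\zeta+\big(4\Lambda\rho+2\Lambda|X_l|\big)|X_l| .$$

The solution of this recursion with $e_l\equiv0$ is bounded by $F|z|$ and vanishes at $l=2N$. The true value $X_l$ differs from it by at most $F\max_{i<l}|e_i|$.

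Suppose that $|X_i|\le2F(|z|+\zeta)$ for all $i<l$. Then $|X_i|\le4F\rho$. Since $12\Lambda F\rho\le1/(4F^2)$, it follows that

$$F|e_i|\le F\zeta+\tfrac12(|z|+\zeta).$$

Hence $|X_l|\le2F(|z|+\zeta)$ as well. By induction this bound holds throughout the period, and

$$|X((j+1)P)|\le\tfrac12|z|+2F\zeta\le\rho. \tag{4.4}$$

*Search.* Choose $K$ with $2^{-K}\rho\le\delta/4$. Let $\hat\alpha$ run through an evenly spaced $\varepsilon$-dense subset of $[\tilde\alpha-\rho^2,\tilde\alpha+\rho^2]$. A trial of $\hat\alpha$ consists of $K$ periods of feedback, and the first trial starts at $3P$. If a trial ends with $|X|\le\delta/2$, the cycle stops. Otherwise the next trial starts after one period of zero input. In both cases the plant receives zero input for the next half period. The rule is therefore causal, and the stopping time is clear.

By (4.4), a trial ends with $|X|\le\delta/4+4F\zeta\le13F\rho^2$. The next one starts with $|X|\le14F^2\rho^2\le\rho$, as required. Some candidate has $\zeta\le2\varepsilon$, and its trial ends with $|X|\le\delta/2$. The cycle therefore stops. Its duration, and the supremum of $(|x|+|u|)/s$ over it, are bounded by constants that depend only on $S,\ell,P$.

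*Conclusion.* Set $u=0$ on $[0,P)$. Since $\ell=o(\log)$, the solution exists on $[0,P]$. It is bounded there by a non-decreasing function of $|x_0|+\|u_0\|$ that is independent of $g$ and, if $c=0$, linear near zero.

Then run cycles with $s_0=\max(|x(P)|,c)$ and $s_{k+1}=\max(s_k/2,c)$. If $s_0=0$, keep $u=0$. If $c>0$, then $s_k=c$ eventually, which gives the ultimate bound. If $c=0$, then $s_k=2^{-k}s_0$, and all cycles with $s_k\le1$ share the constants for $S=1$. The number, duration and amplitude of the earlier cycles are bounded by non-decreasing functions of $s_0$. This gives (1.4). ◁

## 5. A Class That Requires a Model

**Proof of Theorem 1.3:** Write $x=(x_1,x_2)\in\mathbb R^2\times\mathbb R^2$ and $k(x)=x_2$. Let $J$ be the rotation by $\pi/2$. Put $K=4+16/r$ and $\eta=\min(r/2,1/K)$. Fix the following smooth functions.

* $\chi,\psi:\mathbb R_+\to[0,1]$, with $\chi=0$ on $[0,1/2]$, $\chi=1$ on $[1,\infty)$, $\psi(0)=0$ and $\psi=1$ on $[1/2,\infty)$.
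* $\phi:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$.
* An $r$-periodic function $b_0$ that vanishes on $[\eta,r]$ and has $\int_0^\eta b_0=\pi$.
* A function $b$ on $\mathbb R^4\setminus\{0\}$, homogeneous of degree zero, with $b(x)=b_0(t)$ when $|x_1|=|x_2|$ and $x_1$ has polar angle $2\pi t/r$.

The family consists of the mappings

$$f(x,u)=-x+\chi(|x|)\Big[K\psi\Big(\frac{|u-x_2|^2}{|x|^2}\Big)x+\Big(\frac{2\pi}rJx_1,\ b(x)\sum_{j\ge0}\epsilon_j\phi(\log|x|-a_j)\,Jx_2\Big)\Big],$$

where $\epsilon_j\in\{0,1\}$ and $a_{j+1}\ge a_j+4$. The summands have disjoint supports, and $\psi'$ contributes only where $|u-x_2|\le|x|$. The first derivatives of $f$ are therefore bounded uniformly over the family, which gives (H1). Clearly $x\cdot f(x,k(x))=-|x|^2$.

Fix $\tau$ and a controller. Take $u_0=0$ and $x_1(0)=x_2(0)=(e^r,0)$. As long as $|x|\ge1$, we have $|x_1|=|x_2|$, $b(x(t))=b_0(t)$ and

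$$\frac d{dt}\log|x|=-1+K\psi .$$

We choose $a_j$ and $\epsilon_j$ recursively. Put $a_j=\log|x(jr)|$, and assume that $a_j\ge a_{j-1}+4$ if $j\ge1$. Then $|x|\ge1$ on $[jr,(j+1)r]$.

The sum in $f$ acts only during the windows $[ir,ir+\eta]$, and in the $i$-th window $|\log|x|-a_i|\le1$. Hence $\epsilon_j$ does not affect the solution before time $jr$, and in the $j$-th window the sum equals $\epsilon_j$. In particular, the plant receives the same input on $[jr,(j+1)r)$ for both values of $\epsilon_j$.

On $[jr+\eta,(j+1)r]$, the two resulting vectors $x_2$ point in opposite directions. At each such time, one of them has a non-positive inner product with the input. For that one $|u-x_2|^2\ge|x|^2/2$, so $\psi=1$. Consequently, for one value of $\epsilon_j$ we have $\psi=1$ on a set of times of measure at least $r/4$. With this value,

$$a_{j+1}\ge a_j-r+Kr/4=a_j+4 .$$

The recursion defines a member of the family for which $|x(jr)|\to\infty$. ◁

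## 6. Concluding Remarks

Under (H1) and (H2), the plant can supply all the information that a predictor needs, however long the delay and the sampling gaps are. For scalar plants, the same principle removes the sampling limit known for zero-order hold.

These are existence results. The excursions are proportional to the current scale of the state, but the factors are very large, and so is the noise gain in (1.2). We have not determined how large they must be. Condition (H2) is sufficient and cannot be replaced by stabilizability, but we do not claim that it is necessary. Output feedback, the borderline case $\ell(s)\sim\log s$ of Theorem 1.2, and superlinear growth in higher dimensions are not settled here.

## Appendix

**Proof of Lemma 2.2:** Consider first one probe. Steps 1–3 fit in their slots if $2^N\lambda\le h/2$ and $a\le h/4$. Extend $\xi$ by zero after $3L$.

For $t\in[lh,(l+1)h]$ with $1\le l<N$, we have $\lambda(2^l-1)\le w(t)\le\lambda2^{l+1}$ and $\int_0^{lh}w\le2h\lambda(2^l-1)$. Consequently, for $t\in[h,3L]$,

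$$w(t)\ge\lambda,\qquad\lambda2^{t/h-2}\le w(t)\le\lambda2^{t/h+1},\qquad\int_0^tw\le3h\,w(t). \tag{A.1}$$

Define

$$z(t)=x(T+\tau+t)-\xi(t)-w(t)f(p,q),\qquad\varphi=\dot\xi+\dot w\,f(p,q)-f(\xi,v).$$

The function $\varphi$ vanishes while the probe dwells or rests. On the paths, $|\varphi|$ is the integrand of the cost. By (2.1), $\int|\varphi|\le N(2+LR)a$. Since $|f(p,q)|\le2LR$,

$$|\dot z|\le L|z|+2L^2Rw+|\varphi|+\Delta .$$

The plant receives zero input on $[T,T+\tau)$, and the round lasts at most $5L$. Gronwall's lemma gives

$$|z(t)|\le\Gamma\Big[\big(1+5L+N(2+LR)\big)a+2L^2R\int_0^tw\Big],\qquad0\le t\le T''-T-\tau .$$

By (A.1), the left side of (2.2) is at most $6\Gamma L^2Rh+Ca/\lambda$. Since $T''-T-\tau\ge3L$, we also have $|x(T'')|\le C(a+\lambda)$. Here $C$ depends only on $L,R,h$. Choosing first $\lambda$ and then $a$ small proves the case $J=1$.

For general $J$, choose the constants backwards. Put $b_J=b$. Obtain $(\lambda_j,a_j)$ from the case $J=1$ with final bound $b_j$, and put $b_{j-1}=\min(b,a_j)$. Then $a=\min(b,a_1,\dots,a_J)$ has the required property. ◁

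**Proof of Lemma 2.3:** Apply (H2) to a unit vector in the first set $E_j$ that differs from $\{0\}$. This gives $q^*\in B_L$ with $|f(0,q^*)|=1$. Fix a finite set $U\subset B_L$ that is $1/(2L)$-dense for $B_L$. Then $|f(0,q)|\le L^2$ for all $q\in U$, and $|f(0,q)|\ge1/2$ for at least one.

Probe all pairs $(0,q)$, $q\in U$, with empty paths, so that $\xi=0$. Use Lemma 2.2 with $R=L$, accuracy $1/4$ and final bound $b$. For each probe put

$$\tau_q=T'-T-h\log_2(|y|/\lambda),$$

with $\tau_q=+\infty$ if $y=0$. Let $t=T'-T-\tau$. By (2.2) and (A.1), $|y|\le4L^2\lambda2^{t/h}$ for every $q$, and $|y|\ge\lambda2^{t/h-4}$ for at least one. Therefore

$$\tau-h\log_2(4L^2)\le\min_q\tau_q\le\tau+4h .$$

Let $\tilde\tau$ be the projection of this minimum onto $[0,L]$. The lemma follows if $h$ is chosen small enough at the outset. ◁

**Proof of Claim 1:** We first find $C_0\ge\Gamma$ such that for all $(g,\sigma)$ and $z\in\mathbb R^n$ there is a word $v$ for which the solution of $\dot\zeta(t)=g(\zeta(t),v(t-\sigma))$, $\zeta(0)=z$, satisfies

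$$\|v\|\le C_0|z|,\qquad\sup_{[0,6L]}|\zeta|\le C_0|z|,\qquad|\zeta(\sigma+t)|\le\tfrac12|z|\ \text{ for }t\in[1,5L]. \tag{A.2}$$

For $z=0$ take $v=0$. Otherwise, by scaling, we may assume that $|z|=1$. Let $\zeta_0$ be the solution with zero input. The predicted state is $\zeta_0(\sigma)\in B_\Gamma$.

Choose $\theta\in(0,1]$ with $\Gamma\theta\big(1+\Gamma(1+L\Gamma)\big)\le1/2$. Apply Corollary 2.4 with $R=\Gamma$ and $e=-\zeta_0(\sigma)$. Let $(\xi,v)$ be the resulting path and $t_*\le1$ its duration. Compare $\zeta(\sigma+\cdot)$ with $\zeta_0(\sigma)+\xi$. By (2.1) and Gronwall's lemma,

$$|\zeta(\sigma+t_*)|\le\theta+\Gamma\theta(1+L\Gamma).$$

Afterwards the input is zero, and $|\zeta|$ grows by a factor of at most $\Gamma$. This proves the third inequality in (A.2). The first two follow from the finiteness of the list and the bound $|\zeta|\le\Gamma(1+\|v\|)$.

Put $\rho=1/C_0$, let $|z|\le\rho$, and write $D=D((f,\tau),(g,\sigma))$. On $[0,6L]$ the functions $v,\zeta,\zeta_0$ take values in the unit balls, where $|f-g|\le D$. Gronwall's lemma and the bound $|\dot\zeta_0|\le L$ give

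$$|x(T+\tau)-\zeta(\sigma)|\le|x(T+\tau)-\zeta_0(\tau)|+|\zeta_0(\tau)-\zeta_0(\sigma)|\le\Gamma\big(\Delta+L(D+\Delta)\big)+LD .$$

A second application gives, for $0\le t\le T''-T-\tau$,

$$|x(T+\tau+t)-\zeta(\sigma+t)|\le\Gamma\big(|x(T+\tau)-\zeta(\sigma)|+5L(D+\Delta)\big).$$

Take $t=T''-T-\tau\in[3L,5L]$, use (A.2), and add the measurement error. This proves (3.1). ◁

**Proof of Lemma 4.1:** Put $N=\lceil1/h\rceil$ and $W=2(N+1)/h$. For $j=1,\dots,N$, let $\xi$ travel at speed $W$ from $0$ to $j/N$ and back, and then to $-j/N$ and back. These $4N$ legs take total time $h$. Define $\pi_h=\dot\xi$.

While $|X|\le3$, we have $|\dot X-\dot\xi|\le3\Lambda$. Hence $|X-X(0)-\xi|\le3\Lambda h<1$, and $X$ stays in $[-3,3]$.

Let $\Phi$ be a primitive of $G$. On a leg with $\dot\xi=\pm W$,

$$G(X)=\pm\frac1W\Big(\frac d{dt}\Phi(X)-G(X)\big(G(X)+v\big)\Big).$$

Integrate over all legs. The second term contributes at most $3\Lambda^2h/W\le\Lambda^2h^2$. In the first term, replace $X$ by $X(0)+\xi$ at both ends of each leg. The total error is at most $4N\cdot6\Lambda^2h/W\le12\Lambda^2h^2$. Thus, up to an error of $13\Lambda^2h^2$, the integral $\int_0^hG(X)\,dt$ equals

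$$\frac h{N+1}\int_{-1}^1G(X(0)+s)\,\nu(s)\,ds,\qquad\nu(s)=\#\{1\le j\le N:\ j\ge N|s|\}.$$

Since $\big|\nu(s)/(N+1)-(1-|s|)\big|\le1/(N+1)\le h$, this expression differs from $h\bar G(X(0))$ by at most $2\Lambda h^2$. Finally, $\int_0^h\pi_h=0$, and (4.2) follows. ◁
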